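# On Existence of Laminar Equilibrium When Resources Differ Only in Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a resource selection game (RSG), an allocation is a laminar equilibrium if no coalition in a given hierarchy can make one member better off without hurting another. Anshelevich, Caskurlu and Hate conjectured that such an allocation always exists. Caskurlu, Ekici and Kizilkaya refuted the conjecture in general, and proved it for two resources and for identical resources. We ask which cost functions make it true. We prove it, for any number of resources, when the costs are $f_i(q)=g(q/s_i)$ for a common strictly increasing function $g$ and arbitrary speeds $s_i>0$. This includes all linear costs $q/s_i$. We then consider families of continuously differentiable, strictly increasing, positive cost functions that are closed under rescaling of load and of cost. Such a family guarantees a laminar equilibrium if and only if it consists of the functions $ax^\gamma$ with one common exponent $\gamma>0$.

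## 1 Introduction

A prediction about a game should survive deviations by the groups that are able to act together. If every group can act, and a deviation only needs to help one member without harming the others, then stable outcomes fail to exist already with three agents and two identical resources [7]. In many settings, however, the groups are the units of an organization, so any two of them are disjoint or nested. Stability against such a family of coalitions is called *laminar equilibrium*.

We study this notion in resource selection games (RSGs), where each agent picks one resource and pays a cost that increases with the number of its users. In many applications the resources work in the same way and differ only in size.

- **Machines and links:** With $q$ unit jobs on a machine of speed $s_i$, each job takes time $q/s_i$.
- **Shared rewards:** If $q$ agents share a reward $s_i$ equally, each receives $s_i/q$. This induces the same preferences.
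- **Utilization:** The quality of a service may be any decreasing function of the ratio of load to capacity.

In each case the preferences are described by costs $f_i(q)=g(q/s_i)$ with a common $g$. We then call the resources *related*.

The earlier results are the following. Feldman and Tennenholtz [7] introduced equilibrium with respect to a partition of the agents. Anshelevich, Caskurlu and Hate [1] proved that it exists in every RSG, and conjectured the same for laminar families. Caskurlu, Ekici and Kizilkaya [3] proved the conjecture for two resources and for identical resources. They also refuted it with a game that has 2001 resources and three cost functions. Their later papers treat computation [4] and identical resources with restricted access [5]. To our knowledge, existence had not been settled for linear costs, and the cost families that guarantee existence had not been investigated.

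**We obtain the following results.**

- In Section 3.1, we prove that a laminar equilibrium which is also a Nash equilibrium exists in every RSG that satisfies an ordinal condition called *regularity* (Theorem 4). Every RSG with related resources is regular, so the conjecture of [1] holds for these games (Corollary 7). This contains the laminar existence result of [3] for identical resources.
- In Section 3.2, we characterize the scale-closed families of continuously differentiable, strictly increasing, positive costs that guarantee existence. They are exactly the families $\{ax^\gamma:a>0\}$ with $\gamma>0$ (Theorem 9). For instance, costs $aq$ guarantee existence, and so do costs $aq^{1.001}$, but a game that mixes the two may have no laminar equilibrium.
- In Section 3.2, we also show that existence can fail for the costs $(q+b)/s_i$, for each fixed $b\ge3$ (Corollary 10).

Table 1 places these results among the earlier ones.

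| Equilibrium | identical | related | monomials with two exponents | $(q+b)/s_i$, $b\ge 3$ |
|---|---|---|---|---|
| Partition | + [7] | + [1] | + [1] | + [1] |
| Laminar | + [3] | **+ (Cor. 7)** | **− (Thm. 9)** | **− (Cor. 10)** |

*Table 1: Existence is guaranteed (+) or may fail (−).*

For identical resources, [3] deals the agents to the resources in round-robin order. Our proof starts from this idea, but uses a fractional round robin with a real-valued period, which restarts on certain heavy paths [9] of the hierarchy. Although the set of restarts jumps as the period varies, the resulting loads vary continuously. Brouwer's theorem therefore finds a round robin with equilibrium loads, and a standard flow argument rounds it. The proof does not provide a polynomial-time algorithm.

Our counterexamples adapt the mechanism of [3, Example 7]. Asking which sets of cost functions guarantee an equilibrium follows Harks and Klimm [8], who answered that question for Nash equilibria of weighted congestion games.

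## 2 Resource Selection Games and Regularity

An RSG consists of a set $N$ of $n$ agents, a set $M$ of $m$ resources, and strictly increasing cost functions $f_i$ with $f_i(0)=0$. Formulas for $f_i(q)$ are always meant for $q\ge1$. An *allocation* $a=(a_i)_{i\in M}$ splits $N$ among the resources. The *load* of $i$ is $|a_i|$, and each agent in $a_i$ pays $f_i(|a_i|)$.

A *deviation* of a coalition $c\subseteq N$ reassigns only members of $c$. It is *profitable* if no member's cost rises and some member's cost falls. An allocation is *$c$-stable* if $c$ has no profitable deviation. For a family $C$ of coalitions, it is *$C$-stable* if it is $c$-stable for all $c\in C$. The family $C$ is *laminar* if any two of its members are disjoint or nested. In that case a $C$-stable allocation is a *laminar equilibrium*.

We use the following notation from [3]. Let $\alpha=\min_a\max_i f_i(|a_i|)$. The *quota* $q_i$ is the largest $q$ with $f_i(q)\le\alpha$. Resource $i$ is of *type 1* if $f_i(q_i)=\alpha$, and of *type 2* otherwise. The *beta value* of a type 1 resource is $\beta_i=f_i(q_i-1)$.

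In addition, let $\ell_i$ be the largest load at which $i$ costs less than $\alpha$. Thus $\ell_i=q_i-1$ for type 1 and $\ell_i=q_i$ for type 2. The definition of $\alpha$ gives
$$\sum_i\ell_i+1\le n\le\sum_i q_i. \tag{1}$$

**Theorem 1** (Anshelevich et al. [1]; see [3, Theorem 3]). *An allocation $a$ is a Nash equilibrium if and only if $\ell_i\le|a_i|\le q_i$ for all $i$.*

At a Nash equilibrium we call a type 1 resource *high* if its load is $q_i$, and *low* if its load is $q_i-1$. By (1), some resource is high. Unlike [3], we call type 2 resources neither high nor low. Every resource $w$ that is not high has load $\ell_w$.

**Definition 2.** An RSG is *regular* if the following hold for all type 1 resources $j,y$ with $\beta_j<\beta_y$.

- **R1.** $q_j<q_y$.
- **R2.** If $w\in M$ and an integer $1\le d\le\ell_w$ satisfy $f_w(\ell_w-d)\le\beta_j$, then $\ell_w<(d+1)q_j$.

Condition R2 says that a resource much larger than $j$ cannot become as cheap as $j$ by losing only a few users. The next proposition is proved in Appendix A.

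**Proposition 3.** *An RSG is regular in each of the following cases, where all $s_i>0$.*

1. *$f_i(q)=g(q/s_i)$ for a strictly increasing $g:(0,\infty)\to(0,\infty)$.*
2. *$f_i(q)=g(q)/s_i$ for a strictly increasing $g:(0,\infty)\to(0,\infty)$ such that $\log g(e^u)$ is concave in $u$.*
3. *All type 1 resources have the same beta value.*

## 3 Which Costs Guarantee a Laminar Equilibrium?

Section 3.1 proves existence in regular games. Section 3.2 gives the counterexamples and the characterization.

### 3.1 Existence in Regular Games

**Theorem 4.** *In a regular RSG, for every laminar family $C$, some Nash equilibrium is $C$-stable.*

We need two lemmas. The first is a stability test for one coalition, and is proved in Appendix B. Its condition S1 strengthens the two-resource conditions of [3, Appendix B]. Its condition S2 handles deviations that push the load of a resource $w$ below $\ell_w$.

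**Lemma 5.** *Let $a$ be a Nash equilibrium of an RSG and let $c$ be a coalition. Put $x_i=|c\cap a_i|$ and $Y=\max\{x_i: i\text{ is high}\}$. Then $a$ is $c$-stable if $Y\le1$, or if both of the following hold.*

- **S1.** *For every high $i$ and low $j$, we have $x_i\le2x_j$. Moreover, $x_i\le x_j+1$ if $\beta_i=\beta_j$, and $x_i\le x_j$ if $\beta_i<\beta_j$.*
- **S2.** *If $j$ is low, $x_j\le Y-2$, $w$ is not high, and an integer $1\le d\le\ell_w$ satisfies $f_w(\ell_w-d)\le\beta_j$, then $x_w\le d(2x_j+3)$.*

A *fractional allocation* $X$ gives each agent a nonnegative vector in $\mathbb R^M$ with coordinate sum 1. We write $X(c)$ for the sum of the vectors of the members of $c$. The second lemma is a known special case of the rounding theorem of Budish, Che, Kojima and Milgrom [2].

**Lemma 6.** *Let $C$ be a laminar family containing $N$ and all singletons, and let $X$ be a fractional allocation. Some allocation $a$ satisfies $\lfloor X_i(c)\rfloor\le|c\cap a_i|\le\lceil X_i(c)\rceil$ for all $c\in C$ and $i\in M$.*

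*Proof.* Take one copy of the inclusion tree of $C$ for each resource, directed toward its root. Join the roots to a sink. Join a source to each agent, and each agent to its leaf in every copy. Then $X$ defines a flow with one unit through each agent, and with $X_i(c)$ on the arc leaving $c$ in copy $i$. By the integrality theorem for flows with lower and upper bounds [6], some integral flow rounds every arc value up or down. This flow defines $a$. ∎

*Proof of Theorem 4.* Enlarging $C$ only strengthens the claim. So we assume that $C$ contains $N$ and all singletons, and that every non-singleton member is the disjoint union of two members, its *children*. Call a larger child *major* and the other *minor*, breaking ties arbitrarily. Order the agents so that every member of $C$ is an interval and every major child precedes its sibling. For a nonnegative vector, $\|\cdot\|$ denotes the coordinate sum.

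The proof has six parts.

**(1) We cut the hierarchy into segments.**

Fix a real number $P>0$. Call $c\in C$ *large* if $|c|>P$, and *small* otherwise. The *heads* are $N$ and the large minor children. The *segment* of a head $h$ is the set of agents for which $h$ is the smallest head containing them. The segments partition $N$, and each inherits the order of the agents. We use two facts.

- **F1.** A small coalition consists of consecutive agents of one segment.
- **F2.** If $P\ge1$, a large coalition is a union of initial parts of distinct segments, each part having more than $P$ agents. A part may be a whole segment.

F1 holds because a small coalition is an interval that properly contains no head.

For F2, let $c$ be large and let $h$ be the smallest head containing $c$. The path from $h$ down to $c$ uses only major children, since a minor child on it would be a smaller head containing $c$. Hence $c$ is an initial interval of $h$, and it meets the segment of $h$ in an initial part.

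Follow major children down from $c$ to the last large coalition $c'$. Both children of $c'$ are small, so $c'$ lies in the segment of $h$. The initial part therefore has more than $P$ agents. The rest of $c$ is the union of the segments of the heads properly contained in $c$. The same argument applies to each of these heads, which proves F2.

**(2) We define a chain of schedules.**

A schedule specifies how many agents a resource has received by time $t\ge0$. One round takes one unit of time.

Let $R$ be the number of distinct beta values. For a type 1 resource $i$, let $\rho(i)\in\{1,\dots,R\}$ be the rank of $\beta_i$ among these values, in increasing order. For a type 2 resource, let $\rho(i)=1$.

For real $u\in[1,R]$, an integer $k\ge0$ and $r\in[0,1]$, set
$$\Gamma_u(k+r)=k+\min\{1,\max\{0,\,u-R(1-r)\}\}.$$
This schedule receives one agent per round, and a larger $u$ is served earlier in the round. Extend the definition to all $u\ge1$ by
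$$\Gamma_u=(R+1-u)\,\Gamma_R+2(u-R)\,\Gamma_1\quad(R\le u\le R+1),\qquad \Gamma_{u+R}=2\Gamma_u\quad(u\ge1).$$
The function $\Gamma_u(t)$ is jointly continuous and is nondecreasing in $t$. It satisfies $\Gamma_u(0)=0$ and $\Gamma_u(t+1)=\Gamma_u(t)+\Gamma_u(1)$. We also have the following.

- **G1.** For $u\in[1,R]$ and $t\in[k,k+1]$, the value $\Gamma_u(t)$ lies in $[k,k+1]$ and is nondecreasing in $u$.
- **G2.** For $t\ge1$, the value $\Gamma_u(t)$ is nondecreasing in $u$ on all of $[1,\infty)$.
- **G3.** For integers $1\le u<u'\le R$ and any $t$, some integer $K$ satisfies $\Gamma_u(t)\le K\le\Gamma_{u'}(t)$.

G1 is immediate. G2 follows from G1 and the inequality $\Gamma_R(t)\le\lfloor t\rfloor+1\le2\lfloor t\rfloor\le2\Gamma_1(t)$ for $t\ge1$. G3 holds because $\Gamma_u(k+r)>k$ implies $\Gamma_{u'}(k+r)=k+1$.

**(3) We choose the schedules by a fixed point argument.**

Give each resource a parameter $v_i\ge0$, and put
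$$u_i=\rho(i)+\max\{0,v_i-2\},\qquad G_i=\min\{1,v_i\}\,\Gamma_{u_i}.$$
Its *target* $\tau_i$ equals $q_i$ for $v_i\le1$, equals $\ell_i$ for $v_i\ge2$, and is affine in $v_i$ on $[1,2]$. Write $G=(G_i)_{i\in M}$. The *period* is $P=\|G(1)\|$, which is positive unless $v=0$.

Let $v\ne0$. For $L\ge0$, choose $t$ with $\|G(t)\|=L$ and set $F(L)=G(t)$. This vector does not depend on the choice of $t$, because all coordinates of $G$ are nondecreasing. We have
$$F(L+P)=F(L)+F(P). \tag{2}$$
For fixed $L$, the vector $F(L)$ is continuous in $v$. Indeed, along a sequence converging to $v\neq0$ the chosen times are bounded, and each of their limit points $t$ satisfies $\|G(t)\|=L$ at $v$.

We run the round robin afresh on each segment for the period $P$. The resulting load vector is
$$\Lambda(v)=\sum_{\text{segments }\sigma}F(|\sigma|),\qquad\text{with }\|\Lambda(v)\|=n.$$

We claim that $\Lambda$ is continuous at every $v\ne0$. The segments depend only on $\lfloor P\rfloor$, so it suffices to treat a point where $P$ is an integer. If the period drops slightly below this integer, the new heads are the minor children with exactly $P$ agents. They are pairwise disjoint. Each is cut out of a single old segment and becomes a whole new segment. By (2), the old and new partitions give the same sum at $v$. The sum for each fixed partition is continuous, so the claim follows.

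Put $\widetilde\Lambda=\min\{1,P\}\Lambda$ for $v\neq 0$, and $\widetilde\Lambda(0)=0$. This map is continuous everywhere. Choose an integer $E$ with $2^E>mn$. Let $V_i$ be the value of $v_i$ at which $u_i=(E+1)R$, so that $G_i=2^E\Gamma_R$. By Brouwer's theorem, the map
$$v_i\longmapsto\min\{V_i,\max\{0,\,v_i+\tau_i-\widetilde\Lambda_i(v)\}\}\qquad(i\in M)$$
has a fixed point $v$ in $\prod_i[0,V_i]$. We fix this $v$ for the rest of the proof.

If $\widetilde\Lambda_i>\tau_i$, then $v_i=0$. This gives $\widetilde\Lambda_i=0$, a contradiction. Hence $\widetilde\Lambda\le\tau$.

Suppose that $\widetilde\Lambda_i<\tau_i$ for some $i$. Then $v_i=V_i$, so $P>n$ and $N$ is the only segment. Thus $\widetilde\Lambda=\Lambda=G(t)$ for a time $t$ with $\Gamma_R(t)\le n/2^E<1/m$. A resource $j$ with $v_j<2$ has $\Lambda_j\le\Gamma_R(t)<1/m$ by G1. Any other resource has $\Lambda_j\le\tau_j=\ell_j$. So $n<\sum_j\ell_j+1$, contrary to (1).

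Therefore $\widetilde\Lambda=\tau$. If $P<1$, then every $v_i<1$, and so $\sum_iq_i=\|\tau\|=Pn<n$. This also contradicts (1). Choosing times $t_\sigma$ with $\|G(t_\sigma)\|=|\sigma|$, we conclude that
$$P\ge1\qquad\text{and}\qquad\sum_\sigma G(t_\sigma)=\tau. \tag{3}$$

**(4) We construct the allocation.**

Call resource $i$ *wide* if $u_i>R+1$, and *narrow* otherwise. A wide resource has $G_i(1)\ge2$ and $v_i>2$. Within each segment we delay the wide resources without changing their totals. This is needed in part (6).

Fix a segment $\sigma$, and let $r$ be the fractional part of $t_\sigma$. Define a coordinatewise nondecreasing path from $0$ to $G(1)$ with four legs. In each leg, the coordinates not mentioned stay constant.

1. The narrow coordinates follow $G(t)$ for $0\le t\le r$.
2. The wide coordinates rise linearly to their values in $G(r)$.
3. The narrow coordinates follow $G(t)$ for $r\le t\le1$.
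4. The wide coordinates rise linearly to their values in $G(1)$.

Repeat this path indefinitely, translating it by $G(1)$ each time. Let $\pi^\sigma(L)$ be its unique point with coordinate sum $L$. Then
$$\pi^\sigma(L+P)=\pi^\sigma(L)+G(1),\qquad \pi^\sigma(|\sigma|)=G(t_\sigma). \tag{4}$$
The four legs give the following description of a point $\pi=\pi^\sigma(L)$ with $L>P$. There are an integer $k\ge1$ and times $t'\le t$, with $t\in[k,k+1]$ and $t'\in\{k,k+r,k+1\}$, such that
$$\pi_i=G_i(t)\ \text{ for narrow } i,\qquad 2k\le\pi_i\le G_i(t')\ \text{ for wide } i. \tag{5}$$

Give the $L$-th agent of $\sigma$ the vector $\pi^\sigma(L)-\pi^\sigma(L-1)$. This defines a fractional allocation $X$, and $X(N)=\tau$ by (3) and (4). Let $a$ be a rounding of $X$ given by Lemma 6. Since $\ell_i\le\tau_i\le q_i$, Theorem 1 shows that $a$ is a Nash equilibrium.

If $i$ is high at $a$, then $\tau_i>\ell_i$, so $v_i<2$. If $j$ is low at $a$, then $\tau_j<q_j$, so $v_j>1$. Hence
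$$i\text{ high}\ \Rightarrow\ i\text{ is narrow and }G_i\le\Gamma_{\rho(i)};\qquad j\text{ low}\ \Rightarrow\ G_j=\Gamma_{u_j}\text{ with }u_j\ge\rho(j). \tag{6}$$

Fix $c\in C$, and define $x_i$ and $Y$ as in Lemma 5. If $c$ is small, then F1 and (4) give $X(c)\le G(1)$. By (6), $X_i(c)\le1$ for every high $i$. Thus $Y\le1$, and $a$ is $c$-stable.

From now on let $c$ be large. By F2, $X(c)$ is a sum of points $\pi^\sigma(L)$ with $L>P$, at most one for each segment. We call these points the *pieces* of $c$.

**(5) We verify S1.**

Let $i$ be high, let $j$ be low, and let $\pi$ be a piece, with $k$ and $t$ as in (5). By (5), (6), G1 and G2,
$$\pi_i\le\Gamma_{\rho(i)}(t)\le2k,\qquad \pi_j\ge\Gamma_{\rho(j)}(t)\ge k.$$
For wide $j$, the second chain uses $\pi_j\ge2k\ge k+1$.

Let $K$ be the sum of the integers $k$ over all pieces. Then $X_i(c)\le2K$ and $X_j(c)\ge K$. Rounding preserves integer bounds, so $x_i\le2x_j$.

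If $\beta_i=\beta_j$, then $\rho(i)=\rho(j)$. Hence $X_i(c)\le X_j(c)$, and so $x_i\le x_j+1$.

If $\beta_i<\beta_j$, then G3 places an integer between $\pi_i$ and $\pi_j$ in every piece. The sum of these integers lies between $X_i(c)$ and $X_j(c)$, so $x_i\le x_j$.

**(6) We verify S2.**

This is the only part that uses regularity. Let $j,w,d$ be as in S2, and let $y$ be a high resource with $x_y=Y\ge x_j+2$. By S1, we have $\beta_j<\beta_y$. Regularity gives
$$q_j\le q_y-1\qquad\text{and}\qquad\ell_w<(d+1)q_j. \tag{7}$$

Since $c$ is large, so is $N$. By F2 every segment has more than $P$ agents, and thus every $t_\sigma>1$. By G2, the function $\lambda(u)=\sum_\sigma\Gamma_u(t_\sigma)$ is nondecreasing. From (3), (6) and (7),
$$\ell_j\le\lambda(u_j)=\tau_j<q_j\le q_y-1<\tau_y\le\lambda(\rho(y)). \tag{8}$$
Hence $u_j<\rho(y)\le R$. In particular $j$ is narrow, and $\pi_j=G_j(t)$ in every piece.

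Let $p=2^e$ be the smallest power of two greater than $d$. Then $d+1\le p\le2d$ and $pG_j=\Gamma_{u_j+eR}$. We claim that
$$X_w(c)\le pX_j(c)+d. \tag{9}$$

*Case 1: $u_w\le u_j+eR$.* By G2, $G_w\le pG_j$ on $[1,\infty)$. By (5), every piece satisfies $\pi_w\le G_w(t)\le p\pi_j$. This gives (9).

*Case 2: $u_w>u_j+eR$.* Since $e\ge1$, resource $w$ is wide. So $G_w=\Gamma_{u_w}$ and $\lambda(u_w)=\tau_w=\ell_w$. By (7) and (8),
$$\lambda(u_w)<pq_j<p\lambda(\rho(y))=\lambda(\rho(y)+eR).$$
It follows that $u=u_w-eR$ satisfies $1\le u_j<u<\rho(y)\le R$. The function
$$D=G_w-pG_j=p(\Gamma_u-\Gamma_{u_j})$$
is therefore nonnegative, has period 1, and vanishes at the integers.

For a piece from the segment $\sigma$, the time $t'$ in (5) is an integer or has the same fractional part as $t_\sigma$. So $D(t')\le D(t_\sigma)$, and
$$\pi_w\le G_w(t')=pG_j(t')+D(t')\le p\pi_j+D(t_\sigma).$$
The pieces come from distinct segments. Moreover, by (3), (7) and (8),
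$$\sum_\sigma D(t_\sigma)=\ell_w-p\tau_j\le(d+1)(\ell_j+1)-1-(d+1)\ell_j=d.$$
Summing over the pieces gives (9).

Finally, Lemma 6 and (9) yield
$$x_w<X_w(c)+1\le pX_j(c)+d+1<2d(x_j+1)+d+1.$$
Both ends are integers, so $x_w\le d(2x_j+3)$. Thus S2 holds, and $a$ is $c$-stable by Lemma 5. ∎

Theorem 4 and Proposition 3 give our main conclusion.

**Corollary 7.** *Let $f_i(q)=g(q/s_i)$, where $g:(0,\infty)\to(0,\infty)$ is strictly increasing and all $s_i>0$. Then for every laminar family $C$, some Nash equilibrium is $C$-stable and Pareto efficient. The same holds in the other two cases of Proposition 3.*

*Proof.* Apply Theorem 4 to the laminar family $C\cup\{N\}$. ∎

### 3.2 Non-Existence and the Characterization

The counterexample in [3] sets the grand coalition against the cells of a partition, using three kinds of resources. The next lemma gives a version of this conflict whose hypotheses can be met arbitrarily close to linear costs.

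**Lemma 8.** *Let $f_z,f_y,f_w$ be cost functions that take the value 1 at integers $q_z,q_y,q_w\ge3$, respectively. Write $\beta_i=f_i(q_i-1)$, and suppose that*
$$q_z<q_y\le2q_z-2,\qquad\frac{q_z-1}{q_w-2}+\frac{q_z}{q_y}\le1,\qquad f_w(q_w-2)\le\beta_z<\beta_y<\beta_w. \tag{10}$$
*Then there are an RSG using only these cost functions and a laminar family $C$ such that no allocation is $C$-stable.*

*Proof.* Take $q_y$ copies of $z$, $q_y-q_z$ copies of $w$, and $B$ copies of $y$, where $B$ is large. Let $n=\sum_{i\in M}(q_i-1)+q_z$. Then $\alpha=1$, all resources are of type 1, and every Nash equilibrium has exactly $q_z$ high resources.

Let $C$ consist of $N$, the singletons, and the cells of a partition of $N$ into $q_z-1$ sets whose sizes differ by at most one. Suppose that $a$ is $C$-stable. In particular, $a$ is a Nash equilibrium. We reach a contradiction in two parts.

**(1) Some copy of $z$ is high.**

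Suppose that all copies of $z$ are low. Since $q_z/q_y>1/2$, the second condition in (10) gives $q_w>2q_z$.

If a copy of $w$ is high, move $2q_z$ of its users to two copies of $z$, with $q_z$ on each. Move the $2q_z-2$ former users of these two resources to that copy of $w$, whose load becomes $q_w-2$. By (10) nobody is worse off, and the agents who stay on that copy of $w$ are better off. This contradicts $N$-stability.

Hence all copies of $w$ are low, and $q_z$ copies of $y$ are high. Let the $q_zq_y$ users of these high resources take over the $q_y$ copies of $z$, with $q_z$ on each. Their cost remains 1.

Now reassign the former users of all copies of $z$ and $w$. Their number is exactly what is needed to give each copy of $w$ load $q_w-2$ and each vacated copy of $y$ load $q_y-1$. By (10),
$$(q_y-q_z)(q_w-2)\ge q_y(q_z-1).$$
So all former users of $z$ can be put on copies of $w$, where they pay at most $\beta_z$. The former users of $w$ take the remaining places and pay at most $\beta_y<\beta_w$. This again contradicts $N$-stability.

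**(2) Some cell has a profitable deviation.**

A high copy of $z$ has $q_z$ users, and there are $q_z-1$ cells. So some cell $c$ has at least two members on this resource. Consider any low copy of $y$.

If $c$ has no member there, one of the two members can move there. The mover still pays 1, and the other is better off. If $c$ has exactly one member there, the two can trade places with that member. They still pay 1, while the third member's cost falls from $\beta_y$ to $\beta_z$.

Stability therefore requires $c$ to have at least two members on every low copy of $y$. Thus
$$2(B-q_z)\le|c|\le\Big\lceil\frac n{q_z-1}\Big\rceil=\frac{q_y-1}{q_z-1}\,B+O(1)\qquad(B\to\infty).$$
The coefficient of $B$ on the right is less than 2 by (10). This is a contradiction for large $B$. ∎

Let $\mathcal F$ be a set of functions from $(0,\infty)$ to $(0,\infty)$. It is *scale-closed* if, for all $g\in\mathcal F$ and $a,s>0$, the function $x\mapsto a\,g(x/s)$ belongs to $\mathcal F$. An RSG *has costs from $\mathcal F$* if each $f_i$ agrees with a member of $\mathcal F$ on the positive integers.

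**Theorem 9.** *Let $\mathcal F$ be a nonempty scale-closed set of continuously differentiable, strictly increasing functions from $(0,\infty)$ to $(0,\infty)$. The following are equivalent.*

1. *Every RSG with costs from $\mathcal F$ has a $C$-stable allocation for every laminar family $C$.*
2. *There is $\gamma>0$ such that $\mathcal F=\{x\mapsto ax^\gamma:a>0\}$.*

*Proof.* Since $aq^\gamma=(q/s)^\gamma$ for $s=a^{-1/\gamma}$, the second statement implies the first by Corollary 7.

Suppose that the second statement fails. The *elasticity* $\xi g'(\xi)/g(\xi)$ of each $g\in\mathcal F$ is continuous, nonnegative, and not identically zero. If all these functions were the same constant $\gamma$, every member of $\mathcal F$ would have the form $ax^\gamma$, and scale-closure would give the second statement. So either some elasticity is nonconstant, or two of them are different positive constants. In both cases there are $g_1,g_2\in\mathcal F$ and points $\xi_1,\xi_2$ at which their respective elasticities satisfy $0<\gamma_1<\gamma_2$.

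Let $\eta=\gamma_2/\gamma_1>1$. Choose $\theta\in(1,2)$ so close to 2 that $1/\theta+1/(\eta\theta)<1$. Then choose $\kappa$ with $\eta\theta<\kappa<2\eta$. For a large integer $Q$, put
$$q_z=Q,\qquad q_y=\lfloor\theta Q\rfloor,\qquad q_w=\lfloor\kappa Q\rfloor,$$
$$f_z(q)=\frac{g_1(\xi_1q/q_z)}{g_1(\xi_1)},\qquad f_y(q)=\frac{g_1(\xi_1q/q_y)}{g_1(\xi_1)},\qquad f_w(q)=\frac{g_2(\xi_2q/q_w)}{g_2(\xi_2)}.$$
These functions belong to $\mathcal F$ and take the value 1 at $q_z,q_y,q_w$, respectively. The first two conditions in (10) hold for large $Q$, because $1<\theta<2$ and $1/\kappa+1/\theta<1$.

As $Q\to\infty$, the four numbers
$$Q\,(1-f_w(q_w-2)),\qquad Q(1-\beta_z),\qquad Q(1-\beta_y),\qquad Q(1-\beta_w)$$
converge, in this order, to
$$\frac{2\gamma_2}{\kappa}>\gamma_1>\frac{\gamma_1}{\theta}>\frac{\gamma_2}{\kappa}.$$
So the third condition in (10) also holds for large $Q$. By Lemma 8, the first statement fails. ∎

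Theorem 9 allows both load and cost to be rescaled. Existence can also fail when all costs are multiples of a single affine function.

**Corollary 10.** *For every $b\ge3$, there are an RSG with costs $f_i(q)=(q+b)/s_i$ and a laminar family $C$ such that no allocation is $C$-stable.*

*Proof.* In Lemma 8, take $(q_z,q_y,q_w)=(4,6,11)$ and $s_i=q_i+b$. The first condition in (10) holds, and the second reads $3/9+4/6\le1$. The values $\beta_i=1-1/(q_i+b)$ increase with $q_i$. Finally, $f_w(9)\le\beta_z$ means $2/(11+b)\ge1/(4+b)$, which is equivalent to $b\ge3$. ∎

Existence holds for $b=0$ by Corollary 7. We leave the range $0<b<3$ open.

We close by observing that Corollary 7 does not extend from laminar families to families of intervals, called *contiguous* in [3]. The two-resource counterexample of that paper also works with linear costs.

**Example 11** (adapted from [3, Theorem 13]). Take six agents, $f_1(q)=q/3$ and $f_2(q)=q/4$. Let $C$ consist of the singletons, the pairs $\{1,2\},\{3,4\},\{5,6\}$, and the triples $\{1,2,3\},\{4,5,6\}$.

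A Nash equilibrium has loads $(2,4)$ or $(3,3)$. A pair lying entirely on the high resource gains by moving one member. So a $C$-stable allocation must have loads $(3,3)$ and split every pair. One triple then has two members on resource 1 and one on resource 2. If all three switch, the first two still pay 1, and the cost of the third falls from $3/4$ to $2/3$. Hence no allocation is $C$-stable. ◇

## Appendix A

*Proof of Proposition 3.* We take the three cases in order.

**(1)** Set $g(0)=0$. After rescaling the speeds and the argument of $g$ by a common factor, we may assume that $\alpha=g(1)$. A type 1 resource $j$ then has $s_j=q_j$ and $\beta_j=g(1-1/q_j)$. This gives R1.

Every resource satisfies $f_w(\ell_w+1)\ge\alpha$, so $s_w\le\ell_w+1$. If $f_w(\ell_w-d)\le\beta_j$, then
$$1-\frac{d+1}{\ell_w+1}\le\frac{\ell_w-d}{s_w}\le1-\frac1{q_j}.$$
Hence $\ell_w+1\le(d+1)q_j$, which is R2.

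**(2)** The function $\log g(e^u)$ is concave and strictly increasing. Its increment over an interval does not increase when the interval is moved to the right, and strictly decreases when the interval is shortened.

For a type 1 resource, $\beta_j/\alpha$ equals $g(q_j-1)/g(q_j)$ if $q_j\ge2$, and equals 0 if $q_j=1$. By the observation above, this is an increasing function of $q_j$. This gives R1.

For R2, suppose that $\ell_w\ge(d+1)q_j$. Then $\ell_w-d\ge q_j$. If $q_j=1$, we get $f_w(\ell_w-d)>0=\beta_j$. Otherwise, the interval $[\log(\ell_w-d),\log(\ell_w+1)]$ is shorter than $[\log(q_j-1),\log q_j]$ and lies to its right. Since $f_w(\ell_w+1)\ge\alpha$, we obtain
$$\frac{f_w(\ell_w-d)}{\alpha}\ge\frac{g(\ell_w-d)}{g(\ell_w+1)}>\frac{g(q_j-1)}{g(q_j)}=\frac{\beta_j}{\alpha}.$$
This proves the contrapositive of R2.

**(3)** No pair satisfies $\beta_j<\beta_y$, so there is nothing to check. ∎

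## Appendix B

*Proof of Lemma 5.* Suppose that $c$ has a profitable deviation. Write the new load of resource $i$ as $|a_i|-d_i$. Then $\sum_id_i=0$, and $x_i-d_i\ge0$ members of $c$ use $i$ after the deviation.

A resource whose load increases is used by a member of $c$, so its new cost is at most $\alpha$. Hence $d_i<0$ is possible only if $i$ is low and $d_i=-1$. Let $J$ be the set of these resources, and let $I$ be the set of high resources with $d_i\ge1$. Then
$$|J|=\sum_{i:\,d_i>0}d_i\ge|I|. \tag{11}$$
A profitable deviation lowers the total cost of the members, so it must change their multiset of costs. We proceed in three parts.

**(1) The case $Y\le1$.**

Each $i\in I$ has $x_i=d_i=1$. The number of members who pay $\alpha$ changes by $\sum_{j\in J}(x_j+1)-|I|$, and this cannot be positive. By (11), it follows that $|J|=|I|$, that $x_j=0$ for all $j\in J$, and that $d_i=0$ outside $I\cup J$. The multiset of the members' costs is then unchanged, a contradiction.

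**(2) If $Y\ge2$ and S1 and S2 hold, the deviation only exchanges high and low resources.**

For $0\le t<\alpha$, define
$$\mu(t)=\min\big(\{Y-1\}\cup\{x_j: j\text{ is low and }\beta_j\ge t\}\big).$$
The function $\mu$ is nondecreasing. By S1 and $Y\ge2$, we have $Y/2\le\mu(t)\le Y-1$.

Give a member who pays $t<\alpha$ the score $1/\mu(t)$, and a member who pays $\alpha$ the score 0. Scores are nonincreasing in cost. Let $\Delta_i$ be the change in the total score of the members using resource $i$. Since the deviation is profitable, $\sum_i\Delta_i\ge0$.

We show that $\Delta_i\le d_i$ for every $i$. This is clear if $d_i=0$. Four cases remain.

- *A low resource $j$ with $d_j=-1$.* Here $\Delta_j=-x_j/\mu(\beta_j)\le-1$.

- *A high resource $i$ with $d_i=1$.* By S1 and $x_i\le Y$, we have $x_i-1\le\mu(\beta_i)$. So $\Delta_i=(x_i-1)/\mu(\beta_i)\le1$.

- *A high resource $i$ with $d_i\ge2$.* Here $\Delta_i\le(Y-2)\cdot2/Y<2\le d_i$.

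- *A resource $w$ that is not high, with $d=d_w\ge1$.* Before the deviation, each member on $w$ has score at least $1/(Y-1)$. Let $t=f_w(\ell_w-d)$. If $\mu(t)=Y-1$, then $\Delta_w<0$. Otherwise $\mu(t)=x_j\le Y-2$ for some low $j$ with $\beta_j\ge t$. Write $x=x_j$. Then $Y-1\le2x-1$ by S1, and $x_w\le d(2x+3)$ by S2. Therefore
$$\Delta_w\le\frac{x_w-d}{x}-\frac{x_w}{2x-1}=\frac{x_w(x-1)-d(2x-1)}{x(2x-1)}\le d\,\frac{2x^2-x-2}{2x^2-x}<d.$$

Since $\sum_i\Delta_i\ge0=\sum_id_i$, equality holds for every resource. So the last two cases do not occur. We conclude that $|I|=|J|$, that only the loads in $I\cup J$ change, and that
$$x_i-1=\mu(\beta_i)\quad(i\in I),\qquad x_j=\mu(\beta_j)\quad(j\in J). \tag{12}$$

**(3) Such an exchange is not profitable.**

For $t<\alpha$, let $I_t$ and $J_t$ be the sets of resources in $I$ and in $J$ with beta value at most $t$. The number of members who pay at most $t$ changes by
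$$A(t)=\sum_{i\in I_t}(x_i-1)-\sum_{j\in J_t}x_j.$$
Profitability implies that $A(t)\ge0$ for all $t<\alpha$, and that $A(t)>0$ for some $t<\alpha$.

By (12), deleting a pair $i\in I$, $j\in J$ with $\beta_i=\beta_j$ does not change $A$. Delete such pairs until $I$ and $J$ have no beta value in common. The two sets still have equal size, and they are nonempty because $A$ is not identically zero.

Let $t$ be the smallest beta value in $I\cup J$ for which $J_t\ne\emptyset$ and $|J_t|\ge|I_t|$. It exists because the largest beta value in $I\cup J$ qualifies. List $I_t$ as $i_1,i_2,\dots$ and $J_t$ as $j_1,j_2,\dots$, in nondecreasing order of beta value.

For each $r\le|I_t|$ we have $\beta_{i_r}<\beta_{j_r}$. Otherwise $t'=\beta_{j_r}<\beta_{i_r}\le t$ would satisfy $|J_{t'}|\ge r>|I_{t'}|$, contrary to the choice of $t$. Hence S1 gives $x_{i_r}-1<x_{j_r}$ for each such $r$. Since $J_t$ is nonempty and every low resource has $x_j\ge Y/2>0$, we obtain $A(t)<0$. This contradicts profitability. ∎
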